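# Deterministic Rounding of Convex Bodies to Linear Ratio: A Proximal Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers on a convex body $\mathcal K\subset\mathbb R^p$ slow down when the body is skewed, so one first rounds it, that is, sandwiches it between two homothetic ellipsoids. John's theorem guarantees ratio $p$. For general bodies given by an oracle, deterministic polynomial-time algorithms have reached only about $p^{3/2}$. We close this gap. Given radii $r,R$ with $\mathcal B_2(r)\subset\mathcal K\subset\mathcal B_2(R)$ and a weak membership oracle, our deterministic algorithm achieves ratio $400p$ in oracle-polynomial time. It is built on the projection penalty used in proximal Langevin sampling. A randomized variant reaches ratio $\mathcal O(p)$ with only $\widetilde{\mathcal O}(p)$ exact projections in metrics of its own choice, and also places the body in a position with $MM^*=\mathcal O(\log p)$. For smooth, strongly convex potentials, Langevin Monte Carlo in the resulting metric has an iteration bound that does not involve $r$.

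## 1 Introduction

Consider sampling from a density $\nu\propto e^{-f}\mathbf 1_{\mathcal K}$, where $f$ is convex and $\mathcal K\subset\mathbb R^p$ is a convex body. Proximal methods replace the constraint by a penalty on the distance from a point to its projection onto $\mathcal K$ (Brosse et al., 2017; Yu, 2024; Yu et al., 2025). Their guarantees depend polynomially on the size of the target relative to the inradius of $\mathcal K$. The same is true of projected Langevin algorithms (Bubeck et al., 2018; Lehec, 2023) and of geometric random walks. The standard remedy is a change of coordinates. For $o\in\mathbb R^p$ and an invertible matrix $A$, we call $(o,A)$ an *$\alpha$-rounding* of $\mathcal K$ if

$$o+A\,\mathcal B_2(1)\subset\mathcal K\subset o+A\,\mathcal B_2(\alpha).$$

Every convex body has a $p$-rounding, and the simplex has no better one (John, 1948). For a body given by an oracle, the shallow-cut ellipsoid method finds a $(p+1)\sqrt p$-rounding deterministically (Lovász, 1986; Grötschel et al., 1988, Theorem 4.6.1). To our knowledge, the exponent $3/2$ has not been lowered since. Randomized algorithms attain ratio $\mathcal O(p)$ by estimating a covariance matrix (Kannan et al., 1997). This takes at least $p$ samples, each of which requires running a Markov chain.

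We show that the projection penalty can itself do the rounding. Projecting the two points $c\pm z$ onto $\mathcal K$ splits $z$ into a chord of $\mathcal K$ and a residual. The chords show where the body is wide and the residuals show where it is thin. Since both parts are shorter than $z$, linear regression turns this information into ellipsoids with only a constant loss. Our contributions are as follows.

- In Section 2, we establish this splitting and two linearization inequalities. None of them requires $\mathcal K$ to be symmetric.
- In Section 3.1, we give a deterministic oracle-polynomial algorithm that computes a $400p$-rounding from a weak membership oracle and the radii $r,R$. The ratio is optimal up to the constant.
- In Section 3.2, we give a randomized algorithm that computes an $\mathcal O(p)$-rounding with $\widetilde{\mathcal O}(p)$ exact Bregman projections. Its output also satisfies the optimal $MM^*$ bound.
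- In Section 3.3, we run Langevin Monte Carlo in the computed metric. For smooth, strongly convex $f$, this removes the polynomial dependence on $1/r$ at the price of a worse dependence on the accuracy.

Appendix A compares these results with earlier work.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B_2(r)$ for the centered ball of radius $r$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For a convex body $\mathcal C$, we denote by $\mathrm P_{\mathcal C}$ the Euclidean projection, by $h_{\mathcal C}(u)=\max_{y\in\mathcal C}\langle u,y\rangle$ the support function, and by $\|\cdot\|_{\mathcal C}$ the gauge when $0\in\operatorname{int}\mathcal C$. The symbol $\operatorname{av}$ stands for $\frac1n\sum_{i=1}^n$, and $Z$ is a standard Gaussian vector. Universal positive constants are denoted by $C$ and $c$, and $\widetilde{\mathcal O}$ hides logarithms of $p$, $R/r$ and the inverse failure probability.

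## 2 Splitting Vectors by Projections

We work under the usual assumption of constrained sampling.

**Assumption 2.1.** *The set $\mathcal K\subset\mathbb R^p$ is convex and compact, and $\mathcal B_2(r)\subset\mathcal K\subset\mathcal B_2(R)$ for known $0<r\le R$.*

Our algorithms project onto linear images $A^{-1}\mathcal K$. There are two natural ways to do so.

**Example 2.1** (Bregman projection). *For $Q\succ0$, let $\mathrm P^Q_{\mathcal K}(\theta)$ minimize $(\theta-y)^\top Q(\theta-y)$ over $y\in\mathcal K$, as in Yu et al. (2025). With $Q=(AA^\top)^{-1}$, we have $\mathrm P_{A^{-1}\mathcal K}(v)=A^{-1}\mathrm P^Q_{\mathcal K}(Av)$.*

**Example 2.2** (Membership oracle). *Suppose $\mathcal K$ is given by a weak membership oracle and $r,R$ are rational. A convex function can be weakly minimized over $\mathcal K$ in deterministic oracle-polynomial time (Grötschel et al., 1988, Theorem 4.3.13). By strong convexity, $\mathrm P_{A^{-1}\mathcal K}(v)$ can therefore be computed within $2^{-k}$ in time polynomial in $k$ and the encoding lengths of $A,v,r,R$.*

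Let $\mathcal C$ be a convex body containing the origin. To *probe* $\mathcal C$ with vectors $z_1,\dots,z_n$, set $c_1=0$ and, for $i=1,\dots,n$,

$$x_i^\pm=\mathrm P_{\mathcal C}(c_i\pm z_i),\qquad c_{i+1}=\frac{x_i^++x_i^-}{2},\qquad a_i=\frac{x_i^+-x_i^-}{2},\qquad b_i=z_i-a_i. \tag{2.1}$$

The *center* of the probe is $\bar c=\operatorname{av}c_{i+1}\in\mathcal C$. The move from $c_i$ to $c_{i+1}$ is a gradient step on the penalty $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$, averaged over the two points $c_i\pm z_i$.

**Proposition 2.1.** *If $\mathcal C$ has diameter at most $D$, then*

*(a) $|a_i|^2+|b_i|^2\le|z_i|^2$ for every $i$;*

*(b) $\operatorname{av}|\langle a_i,u\rangle|\le h_{\mathcal C-\bar c}(u)$ for every $u\in\mathbb R^p$;*

*(c) $\operatorname{av}|\langle b_i,y\rangle|\le\frac12\operatorname{av}|z_i|^2+D^2/n$ for every $y\in\mathcal C-\mathcal C$.*

Parts (b) and (c) control first absolute moments, whereas ellipsoids correspond to second moments. The next inequality connects the two.

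**Lemma 2.1.** *Let $\omega$ be a random vector with $\mathbb E\langle\omega,v\rangle^4\le3|v|^4$ for all $v$. Every real random variable $g\in L^2$ satisfies*

$$|\mathbb E[g\,\omega]|^2\le\sqrt3\;\mathbb E|g|\,(\mathbb Eg^2)^{1/2}\le12\,(\mathbb E|g|)^2+\tfrac1{16}\mathbb Eg^2.$$

The hypothesis holds for Gaussian vectors and for four-wise independent random signs. The latter admit sample spaces of polynomial size, which is what makes a deterministic algorithm possible. For Gaussian probes we also have an inequality for sublinear (convex and positively homogeneous) functionals.

**Proposition 2.2.** *Let $F:\mathbb R^p\to\mathbb R^p$ be Lipschitz, with symmetric Jacobian satisfying $0\preceq\nabla F\preceq I$ almost everywhere. Put $H=\mathbb E\nabla F(Z)$. For every sublinear $\varphi:\mathbb R^p\to\mathbb R$ and every $\rho\in(0,1/3]$,*

$$\mathbb E\varphi(HZ)\le\frac1\rho\,\mathbb E\varphi\big(F(Z)-\mathbb EF(Z)\big)+2\rho\sqrt{\log(2p)}\;\mathbb E\varphi(Z).$$

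The projection $\mathrm P_{\mathcal C}$ is the 1-Lipschitz gradient of a convex function, so both $\mathrm P_{\mathcal C}$ and $\mathrm{Id}-\mathrm P_{\mathcal C}$ meet this hypothesis.

## 3 Proximal Rounding Algorithms

Table 1 compares our two algorithms with the existing approaches for general bodies given by an oracle.

| Method | Deterministic | Ratio | Cost |
|---|---|---|---|
| Shallow-cut ellipsoid method | yes | $(p+1)\sqrt p$ | oracle-polynomial |
| Covariance estimation | no | $\mathcal O(p)$ | at least $p$ Markov chain samples |
| Algorithm 1 | yes | $400p$ | oracle-polynomial |
| Algorithm 2 | no | $\mathcal O(p)$ | $\widetilde{\mathcal O}(p)$ Bregman projections |

Table 1: Rounding a convex body under Assumption 2.1.

### 3.1 Deterministic Rounding

Set $t^2=1/(1600p)$ and $J=\lceil\log_2(4\sqrt p)\rceil$. Fix a list $\omega_1,\dots,\omega_n\in\{\pm1\}^p$ such that a uniformly chosen entry has unbiased, four-wise independent coordinates. Such a list of length $\mathcal O(p^2)$ can be constructed in polynomial time (Alon et al., 1986). By repeating it, we may assume $n\ge2/t^2$.

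After a probe with $z_i=T\omega_i$, where $T$ is a $p\times p$ matrix, we form

$$L_a=\operatorname{av}a_i\omega_i^\top,\quad L_b=\operatorname{av}b_i\omega_i^\top,\quad\Sigma_a=\operatorname{av}a_ia_i^\top,\quad\Sigma_b=\operatorname{av}b_ib_i^\top,$$

$$G=\frac{L_bL_b^\top-\frac1{16}\Sigma_b}{t^2},\qquad Q=\frac{100I+G}{100+12t^2},\qquad\Gamma=\tfrac12\Sigma_a+8L_bL_b^\top. \tag{3.1}$$

The algorithm keeps the diameter of $A^{-1}\mathcal K$ at most one. If $\operatorname{tr}G$ is large, then $Q$ defines a smaller ellipsoid containing the difference body. Otherwise, the ellipsoid $T\mathcal B_2(1)$ fits into a bounded dilate of the body, up to an error ellipsoid of half the Frobenius size. That error ellipsoid is probed next.

---

**Algorithm 1** Deterministic proximal rounding

1. Set $A\leftarrow2RI$.
2. Set $T\leftarrow I/(40p)$.
3. For $j=0,\dots,J-1$:
   - Probe $A^{-1}\mathcal K$ with $z_i=T\omega_i$. Call the center $\bar c_j$ and compute (3.1).
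   - If $\operatorname{tr}G>1/32$, make a *cut*: set $A\leftarrow AQ^{-1/2}$ and return to Step 2.
   - Otherwise set $T\leftarrow\Gamma^{1/2}$.
4. Set $\bar o=\sum_j2^{-j}\bar c_j\big/\sum_j2^{-j}$ and output $\big(A\bar o,\;A/(370p)\big)$.

---

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) With exact projections and exact arithmetic, Algorithm 1 outputs a $370p$-rounding of $\mathcal K$ after $\mathcal O\big(p^3\log(2p)\log(2R/r)\big)$ projections.*

*(b) If $r,R$ are rational and $\mathcal K$ is given by a weak membership oracle, a $400p$-rounding can be computed deterministically in oracle-polynomial time.*

Euclidean projections, gauge projections and separation oracles all answer membership queries. Part (b) therefore applies to each of them.

### 3.2 Randomized Rounding

With Gaussian probes, $\mathcal O(p)$ vectors suffice to update all directions at once.

---

**Algorithm 2** Randomized proximal rounding

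1. Set $A\leftarrow RI$ and $o\leftarrow0$.
2. Repeat $J'=\lceil\log_{3/2}(pR/r)\rceil+1$ times:
   - Probe $A^{-1}\mathcal K$ with $n$ fresh independent standard Gaussian vectors $z_i$.
   - Let $\widehat H$ be the symmetric part of $\operatorname{av}a_iz_i^\top$, and let $\Pi$ be its spectral projector for $[1/2,\infty)$.
   - Set $o\leftarrow\frac34o+\frac14A\bar c$, and then $A\leftarrow AS$, where $S=4\Pi+\frac14(I-\Pi)$.
3. Output $(o,\;A/2700)$.

---

**Theorem 3.2.** *Let Assumption 2.1 hold, let $\delta\in(0,1/2)$, and take $n=\lceil C(p+\log(J'/\delta))\rceil$. Algorithm 2 uses $2nJ'$ exact Bregman projections. With probability at least $1-\delta$, its output $(o,A)$ is such that $\mathcal K'=A^{-1}(\mathcal K-o)$ satisfies*

$$\mathcal B_2(1)\subset\mathcal K'\subset\mathcal B_2(Cp),\qquad\mathbb E\|Z\|_{\mathcal K'}\le C\sqrt{\log(2p)},\qquad\mathbb Eh_{\mathcal K'}(Z)\le Cp\sqrt{\log(2p)}.$$

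*If $\mathcal K=-\mathcal K$, the projections can be performed in $J'$ parallel rounds.*

Let $M$ and $M^*$ denote the averages of the gauge and the support function over the unit sphere. The last two bounds give $M(\mathcal K')M^*(\mathcal K')\le C\log(2p)$. This is the optimal order, and the existence of such a position for every convex body was proved recently (Bizeul, 2026; Paouris & Pathak, 2026). Theorem 3.2 finds one with a near-linear number of projections.

A counting argument shows how much room is left in the number of queries.

**Proposition 3.1.** *Let $p\ge2$ and $R\ge2r$. Suppose that a randomized algorithm reads at most $b$ bits from its oracle and, for every $\mathcal K$ satisfying Assumption 2.1, outputs an $\alpha$-rounding with probability at least $1/2$. Then*

$$b\ge\lfloor p^2/4\rfloor\log_2\frac{cR}{\alpha r}-2.$$

Take $p$ large, $R/r\ge p^2$ and $\alpha=\mathcal O(p)$. Then $\Omega(p)$ projections are necessary if each answer is read to $\mathcal O(\log(R/r))$ bits per coordinate. We do not prove a lower bound for exact real answers.

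### 3.3 Langevin Monte Carlo in the Computed Metric

Assume that $mI\preceq\nabla^2f\preceq MI$ with $m>0$, and that $f(0)=0=\min_{\mathcal K}f$. Put $\kappa=M/m$ and $\chi=1+\max_{\mathcal K}f/p$. Given the output $(o,A)$ of Algorithm 2, set $Q=(AA^\top)^{-1}+MI$. Starting from $\vartheta_0=0$, run

$$\vartheta_{k+1}=\vartheta_k-hQ^{-1}\nabla f(\vartheta_k)-\frac h{\lambda^2}\big(\vartheta_k-\mathrm P^Q_{\mathcal K}(\vartheta_k)\big)+\sqrt{2h}\,Q^{-1/2}\zeta_k,$$

where the $\zeta_k$ are independent standard Gaussian vectors. Let $\bar\nu_N$ be the law of $\vartheta_k$ for $k$ uniform on $\{1,\dots,N\}$, conditionally on $(o,A)$.

**Corollary 3.1.** *Suppose the conclusion of Theorem 3.2 holds, and let $p^{-1/2}\le\varepsilon\le1$. Choose*

$$\lambda=\frac{c\,\varepsilon^2}{\chi\sqrt{\log(2p)}},\qquad h=\frac{\varepsilon^2\lambda^2}{2},\qquad N\ge C(p+\kappa)\,\chi^2\log(2p)\,\varepsilon^{-8}.$$

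*Then $\mathsf W_2(\bar\nu_N,\nu)\le5\varepsilon\sqrt{p/m}$.*

The radius $r$ enters only through the logarithms in the cost of Algorithm 2. For comparison, Corollary 3.1(b) of Yu (2024) requires about $m\mu_2^2r^{-2}\varepsilon^{-6}$ iterations, where the second moment $\mu_2$ of $\nu$ can be as large as $p/m$. Lehec (2023) requires about $p\,r^{-2}\varepsilon^{-4}$ iterations when the other parameters are fixed. Both bounds use Euclidean projections and have a better dependence on $\varepsilon$.

## 4 Discussion

**Isotropic position.** A rounding of ratio $\mathcal O(p)$ is weaker than a spectral approximation of the covariance matrix. We do not know whether the latter can be computed with $\widetilde{\mathcal O}(p)$ projections.

**Fixed metrics.** Theorem 3.2 changes the projection metric at every stage. Whether $\widetilde{\mathcal O}(p)$ projections in one fixed metric suffice is open, as is a deterministic algorithm with a near-linear number of projections.

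**Limitation.** The constants were chosen to keep the proofs short. They are too large for direct practical use.

## A Relation to Previous Works on Rounding

The closest deterministic result is the shallow-cut method of Grötschel et al. (1988), from which we borrow the volume potential. It tests the $2p$ endpoints of the axes of a shrunken ellipsoid. If they all lie in $\mathcal K$, it has certified a cross-polytope, and inscribing a ball costs a factor $\sqrt p$. The larger test sets of Kochol (1994) save a factor $\sqrt{\log p}$. Ratio $\mathcal O(p)$ was already known deterministically for centrally symmetric bodies (Grötschel et al., 1988) and for explicitly given polytopes (Khachiyan, 1996). Algorithm 1 covers general bodies by using quadratic cuts and a center that moves during the test.

Randomized rounding through covariance estimation was developed by Kannan et al. (1997) and Lovász & Vempala (2006), among others. Liu et al. (2026) recently obtained near-optimal oracle bounds for isotropic rounding. That goal is stronger than ours, and their query model is different. Dadush & Vempala (2013) compute M-ellipsoids deterministically in exponential time.

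For symmetric bodies, the logarithmic $MM^*$ bound is classical and rests on $K$-convexity (Pisier, 1989). Bizeul & Klartag (2025) obtained a polylogarithmic bound for all bodies, and Bizeul (2026) and Paouris & Pathak (2026) obtained the optimal one. These three proofs use stochastic localization, which we do not need. Proposition 2.2 follows Pisier's idea of isolating the linear part of a function with the noise operator. The matrix estimate in its proof is of the type studied by Huang & Tropp (2021).

Lemma 2.1 is a form of the fourth moment method (Berger, 1997). The telescoping sum in Proposition 2.1 is the regret bound for online gradient descent (Zinkevich, 2003).

## B Proofs of Section 2

### B.1 Proofs of Proposition 2.1 and Lemma 2.1

*Proof of Proposition 2.1.* Put $d_i=c_i-c_{i+1}$. Then $x_i^\pm=c_{i+1}\pm a_i$ and $c_i\pm z_i-x_i^\pm=d_i\pm b_i$. The optimality condition for the projection gives, for every $y\in\mathcal C$ and both signs,

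$$\langle d_i\pm b_i,\;c_{i+1}-y\pm a_i\rangle\ge0.$$

Together, these two inequalities say that

$$\big|\langle b_i,c_{i+1}-y\rangle+\langle d_i,a_i\rangle\big|\le s_i(y):=\langle d_i,c_{i+1}-y\rangle+\langle a_i,b_i\rangle. \tag{B.1}$$

Taking $y=c_{i+1}$ shows that $\langle a_i,b_i\rangle\ge0$, which proves (a).

For (b), choose $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\langle a_i,u\rangle\ge0$. By convexity, $\bar c+\operatorname{av}\epsilon_ia_i\in\mathcal C$, and (b) follows.

For (c), note that $\langle a_i,b_i\rangle\le|z_i|^2/4$ and

$$\langle d_i,c_{i+1}-y\rangle=\tfrac12\big(|c_i-y|^2-|c_{i+1}-y|^2-|d_i|^2\big).$$

Summing gives $\operatorname{av}s_i(y)\le D^2/(2n)+\frac14\operatorname{av}|z_i|^2$. For $y,y'\in\mathcal C$, inequality (B.1) gives $|\langle b_i,y-y'\rangle|\le s_i(y)+s_i(y')$. Averaging proves (c). $\square$

*Proof of Lemma 2.1.* For a unit vector $v$, two applications of Hölder's inequality give

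$$\mathbb E[g\langle\omega,v\rangle]\le3^{1/4}\|g\|_{L^{4/3}}\le3^{1/4}\|g\|_{L^1}^{1/2}\|g\|_{L^2}^{1/2}.$$

Maximize over $v$ and square. The second inequality of the lemma is $\sqrt3\,xy\le12x^2+y^2/16$. $\square$

### B.2 Proof of Proposition 2.2

Let $Z'$ be an independent copy of $Z$. We use three standard facts.

1. *Maurey–Pisier inequality* (Pisier, 1986). If $V$ is a Lipschitz map into a finite-dimensional space and $\Phi$ is convex, then $\mathbb E\Phi(V(Z)-\mathbb EV(Z))\le\mathbb E\Phi\big(\frac\pi2\sum_kZ'_k\,\partial_kV(Z)\big)$.
2. *Matrix Gaussian series* (Tropp, 2015, Theorem 4.1.1). For symmetric $p\times p$ matrices $B_k$, we have $\mathbb E\|\sum_kZ_kB_k\|\le\big(2\log(2p)\,\|\sum_kB_k^2\|\big)^{1/2}$.
3. *Contraction.* For sublinear $\varphi$ and any matrix $B$, we have $\mathbb E\varphi(BZ)\le\|B\|\,\mathbb E\varphi(Z)$. Indeed, when $\|B\|\le1$, the vector $BZ+(I-BB^\top)^{1/2}Z'$ is standard Gaussian, and Jensen's inequality applies.

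*Proof of Proposition 2.2.* Put $\tau=\sqrt{1-\rho^2}$ and define

$$F_\rho(z)=\mathbb EF(\rho z+\tau Z),\qquad Y(z)=\mathbb E\nabla F(\rho z+\tau Z).$$

The matrix $Y(z)$ is symmetric, $\mathbb EY(Z)=H$, and $\nabla F_\rho=\rho Y$. Differentiating the Gaussian kernel gives

$$\partial_kY(z)=\frac\rho\tau\,\mathbb E\Big[Z_k\big(\nabla F(\rho z+\tau Z)-\tfrac12I\big)\Big].$$

Since $\|\nabla F-\frac12I\|\le\frac12$, Bessel's inequality yields $\sum_k|\partial_kY(z)u|^2\le\rho^2|u|^2/(4\tau^2)$ for all $z$ and $u$. Facts 1 and 2 now give

$$\mathbb E\|Y(Z)-H\|\le\frac\pi2\cdot\frac{\rho}{2\tau}\sqrt{2\log(2p)}.$$

Let $V(z)=Hz-(F_\rho(z)-\mathbb EF(Z))/\rho$. Then $\mathbb EV(Z)=0$ and $\nabla V=H-Y$. By Facts 1 and 3,

$$\mathbb E\varphi(V(Z))\le\frac\pi2\,\mathbb E\|Y(Z)-H\|\;\mathbb E\varphi(Z)\le2\rho\sqrt{\log(2p)}\;\mathbb E\varphi(Z),$$

where we used $\tau^2\ge8/9$. Sublinearity gives

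$$\varphi(Hz)\le\rho^{-1}\varphi\big(F_\rho(z)-\mathbb EF(Z)\big)+\varphi(V(z)).$$

Take expectations and apply Jensen's inequality to the first term on the right. $\square$

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

The following lemma treats one probe. Its two cases overlap, which leaves room for numerical errors.

**Lemma C.1.** *Suppose that $0\in\mathcal C$, $\operatorname{diam}\mathcal C\le1$ and $\|T\|_F\le t$. Probe $\mathcal C$ with $z_i=T\omega_i$.*

*(a) If $\operatorname{tr}G\ge1/40$, then $Q\succ0$, $\operatorname{diam}(Q^{1/2}\mathcal C)\le1$ and $\log\det Q\ge6\cdot10^{-5}$.*

*(b) If $\operatorname{tr}G\le1/20$, then $\operatorname{tr}\Gamma\le0.9\,t^2$. Moreover, whenever $T'T'^\top\succeq\Gamma$,*

$$|T^\top u|\le\sqrt{12}\,h_{\mathcal C-\bar c}(u)+\tfrac12|T'^\top u|\qquad\text{for all }u.$$

*Proof.* Since $\operatorname{av}\omega_i\omega_i^\top=I$, we have $L_a+L_b=T$ and $\operatorname{av}|z_i|^2\le t^2$. Proposition 2.1(a) and Bessel's inequality give

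$$\operatorname{tr}\Sigma_a+\operatorname{tr}\Sigma_b\le t^2,\qquad\|L_b\|_F^2\le\operatorname{tr}\Sigma_b.$$

In particular $\|G\|_F\le17/16$, so $Q\succ0$.

(a) Let $y\in\mathcal C-\mathcal C$. Proposition 2.1(c) and $n\ge2/t^2$ give $\operatorname{av}|\langle b_i,y\rangle|\le t^2$. Apply Lemma 2.1 to $g=\langle b_i,y\rangle$, with $i$ uniform. This gives

$$|L_b^\top y|^2\le12t^4+\tfrac1{16}y^\top\Sigma_by,$$

that is, $y^\top Gy\le12t^2$. Since $|y|\le1$, it follows that $y^\top Qy\le1$.

Next, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $12pt^2=0.0075$:

$$\log\det Q\ge\frac1{100}\Big(\operatorname{tr}G-\frac{\|G\|_F^2}{100}-12pt^2\Big)\ge\frac{0.025-0.0113-0.0075}{100}>6\cdot10^{-5}.$$

(b) From (3.1),

$$\operatorname{tr}\Gamma=\tfrac12(\operatorname{tr}\Sigma_a+\operatorname{tr}\Sigma_b)+8t^2\operatorname{tr}G\le0.9\,t^2.$$

Lemma 2.1 with $g=\langle a_i,u\rangle$ and Proposition 2.1(b) give

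$$|L_a^\top u|\le\sqrt{12}\,h_{\mathcal C-\bar c}(u)+\tfrac14(u^\top\Sigma_au)^{1/2}.$$

Finally, $|T^\top u|\le|L_a^\top u|+|L_b^\top u|$, and

$$\tfrac14(u^\top\Sigma_au)^{1/2}+|L_b^\top u|\le\big(\tfrac18u^\top\Sigma_au+2|L_b^\top u|^2\big)^{1/2}=\tfrac12(u^\top\Gamma u)^{1/2}.\qquad\square$$

*Proof of Theorem 3.1(a).* The matrix $T_0=I/(40p)$ has $\|T_0\|_F=t$. By Lemma C.1 and induction, $\operatorname{diam}(A^{-1}\mathcal K)\le1$ and $\|T\|_F\le t$ throughout the algorithm. Hence

$$A\mathcal B_2(1)\supset\mathcal K-\mathcal K\supset\mathcal B_2(2r),$$

so $\det A\ge(2r)^p$. Initially $\det A=(2R)^p$, and each cut lowers $\log\det A$ by at least $3\cdot10^{-5}$. There are therefore $\mathcal O(p\log(R/r))$ cuts. Each pass through Step 3 uses at most $2nJ$ projections, which gives the stated count.

In the last pass, $J$ consecutive probes of the same body $\mathcal C=A^{-1}\mathcal K$ produce no cut. Iterating Lemma C.1(b) gives, for every unit vector $u$,

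$$\frac1{40p}\le\sqrt{12}\sum_{j=0}^{J-1}2^{-j}h_{\mathcal C-\bar c_j}(u)+2^{-J}t\le2\sqrt{12}\,h_{\mathcal C-\bar o}(u)+\frac1{160p}.$$

Here we used that $h_{\mathcal C-x}(u)$ is affine in $x$ and nonnegative for $x\in\mathcal C$. Thus $h_{\mathcal C-\bar o}(u)\ge1/(370p)$. Since also $\bar o\in\mathcal C$ and $\operatorname{diam}\mathcal C\le1$,

$$\mathcal B_2\big(1/(370p)\big)\subset\mathcal C-\bar o\subset\mathcal B_2(1).\qquad\square$$

*Proof of Theorem 3.1(b).* We keep $A$ and $T$ rational and compute projections as in Example 2.2. The map $c\mapsto\frac12(\mathrm P_{\mathcal C}(c+z)+\mathrm P_{\mathcal C}(c-z))$ is nonexpansive. An error of at most $\eta$ in each projection, including rounding, therefore changes every $c_i,a_i,b_i$ by at most $n\eta$ relative to the exact probe with the same $A$ and $T$. Hence the exact $G,\Gamma,\bar c$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the encoding lengths. We modify the steps as follows.

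*Test.* Estimate $\operatorname{tr}G$ within $1/200$. A cut is then made only if $\operatorname{tr}G\ge1/40$, and the loop continues only if $\operatorname{tr}G\le1/20$.

*Continuation.* The matrix $\Gamma+t^2I/(20p)$ has trace at most $0.95\,t^2$. Approximating its square root to inverse polynomial accuracy gives a rational $T'$ with $\mathcal O(\log(2p))$-bit entries such that $T'T'^\top\succeq\Gamma$ and $\|T'\|_F\le t$.

*Cut.* Let $\beta=10^{-6}/p$. Replace $A$ by a rational matrix of the form

$$(1+\beta)\,AQ^{-1/2}(I+E),\qquad\|E\|\le\beta/2.$$

Its ellipsoid contains that of $AQ^{-1/2}$, and $\log\det A$ still decreases by at least $2\cdot10^{-5}$. The singular values of $AQ^{-1/2}$ are at least $2r$, so it suffices to round the entries to a fixed grid of mesh $r/\mathrm{poly}(p)$. Since $\det A\le(2R)^p$, the singular values of $A$ never exceed $2R(R/r)^{p-1}$. The encoding length of $A$ thus stays polynomial.

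*Output.* Compute $\bar o$ within $10^{-4}/p$. About the computed point, $\mathcal C$ has inradius at least $1/(390p)$ and outer radius at most $1.0001$.

The proof of (a) applies to these modified steps, and the resulting ratio is below $400p$. $\square$

### C.2 Proof of Theorem 3.2

For a Gaussian probe of $\mathcal C$, define

$$F(z)=\operatorname{av}\mathrm P_{\mathcal C}(c_i+z),\qquad\Xi(z)=\operatorname{av}\big(c_i+z-\mathrm P_{\mathcal C}(c_i+z)\big),\qquad H=\mathbb E\nabla F(Z).$$

In this subsection, $\mathbb E$ averages only over a fresh $Z$. We write $\mathbb EF$ for $\mathbb EF(Z)$, and likewise for $\Xi$. Both maps satisfy the hypothesis of Proposition 2.2, with mean Jacobians $H$ and $I-H$. Moreover, $F$ takes values in $\mathcal C$.

**Lemma C.2.** *Suppose that $0\in\mathcal C$, $\operatorname{diam}\mathcal C\le D=1024p$ and $n\ge C(p+\log(1/\delta))$. With probability at least $1-\delta$,*

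$$\|\widehat H-H\|\le10^{-4},\qquad|\bar c-\mathbb EF|\le10^{-4},\qquad\mathbb Eh_{\mathcal C}\big(\Xi(Z)-\mathbb E\Xi\big)\le2p.$$

*Proof.* Let $\mu_i=\mathbb E\mathrm P_{\mathcal C}(c_i+Z)$ and $e_i=c_{i+1}-\mu_i$, so that $\bar c-\mathbb EF=\operatorname{av}e_i$.

Given $z_1,\dots,z_{i-1}$, both $e_i$ and $a_i$ are centered 1-Lipschitz functions of $z_i$. By Gaussian concentration, their inner products with any vector $v$ determined by the past are conditionally sub-Gaussian with parameter $|v|$. In particular, $\langle a_i,u\rangle\langle z_i,u\rangle$ is conditionally sub-exponential for a unit vector $u$. By Gaussian integration by parts, its conditional mean is $u^\top\mathbb E\nabla\mathrm P_{\mathcal C}(c_i+Z)u$.

Apply the martingale Hoeffding and Bernstein inequalities, with a union bound over a $1/4$-net of the sphere of size $9^p$. With probability at least $1-C9^pe^{-cn}$,

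$$\|\widehat H-H\|\le10^{-4},\quad|\operatorname{av}e_i|\le10^{-4},\quad\operatorname{av}\langle e_i,c_i\rangle\le10^{-4}D,\quad\operatorname{av}|z_i|^2\le2p. \tag{C.1}$$

It remains to deduce the third claim from (C.1). Put $\xi_i(z)=c_i+z-\mathrm P_{\mathcal C}(c_i+z)$, so that $\mathbb E\xi_i=c_i-\mu_i$. For $y\in\mathcal C$,

$$\langle\xi_i(z)-\mathbb E\xi_i,y\rangle=\langle\xi_i(z),y-c_i\rangle+\langle c_i-\mu_i,c_i-y\rangle+\langle\xi_i(z)-\mathbb E\xi_i,c_i\rangle.$$

The first term is at most $\langle\xi_i(z),z-\xi_i(z)\rangle\le|z|^2/4$, by optimality of the projection. The third term does not depend on $y$ and has mean zero when $z=Z$. The second term equals

$$\tfrac12\big(|c_i-y|^2-|c_{i+1}-y|^2+|c_i-c_{i+1}|^2\big)+\langle e_i,c_i-y\rangle,$$

and $|c_i-c_{i+1}|\le|z_i|$ because $c_i\in\mathcal C$. Average over $i$, maximize over $y$, and take the expectation. Using (C.1) and $|y|\le D$, we obtain

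$$\mathbb Eh_{\mathcal C}\big(\Xi(Z)-\mathbb E\Xi\big)\le\frac p4+\frac{D^2}{2n}+p+2\cdot10^{-4}D\le2p$$

when the constant in the lower bound on $n$ is large enough. $\square$

*Proof of Theorem 3.2.* Consider one stage in the current coordinates, with body $\mathcal C=A^{-1}\mathcal K$ and center $x=A^{-1}o$. We track four quantities:

$$D=\operatorname{diam}\mathcal C,\qquad s=\max_{|u|=1}\frac1{h_{\mathcal C-x}(u)},\qquad\ell=\mathbb E\|Z\|_{\mathcal C-x},\qquad w=\mathbb Eh_{\mathcal C}(Z).$$

Initially $D\le2$, $s\le R/r$ and $w\le\sqrt p$. The next body is $S^{-1}\mathcal C$, and its center is $S^{-1}x^+$ with $x^+=\frac34x+\frac14\bar c$. A superscript $+$ marks the updated quantities. Assume that $D\le1024p$ and that the conclusions of Lemma C.2 hold.

We have $S=\frac14I+\frac{15}4\Pi$, and $\Pi=\widehat HB$ for a matrix with $\|B\|\le2$. Similarly, $S^{-1}=\frac14I+\frac{15}4(I-\Pi)$, and $I-\Pi=(I-\widehat H)B'$ with $\|B'\|\le2$. Replacing $\widehat H$ by $H$ gives

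$$S=HB_1+B_2,\qquad S^{-1}=(I-H)B_1'+B_2', \tag{C.2}$$

where $\|B_1\|,\|B_1'\|\le8$ and $\|B_2\|,\|B_2'\|\le1/3$. Both $S$ and $H$ are symmetric, so the transposed identities hold as well.

*Diameter.* Let $u=y-y'$ with $y,y'\in\mathcal C$, and put $g=\langle\Xi(Z)-\mathbb E\Xi,u\rangle$. Then $\mathbb E[gZ]=(I-H)u$, and the Gaussian Poincaré inequality gives $\mathbb Eg^2\le|u|^2$. Since

$$h_{\mathcal C}(v)\ge\tfrac12\langle v,y+y'\rangle+\tfrac12|\langle v,u\rangle|,$$

Lemma C.2 gives $\mathbb E|g|\le4p$. By Lemma 2.1, $|(I-H)u|^2\le4\sqrt3\,p|u|$. Therefore (C.2) yields

$$D^+\le8\big(4\sqrt3\,pD\big)^{1/2}+D/3\le1024p.$$

*Inradius.* For any $u$, put $g=\langle F(Z)-\mathbb EF,u\rangle$. Then $\mathbb E[gZ]=Hu$ and $\mathbb Eg^2\le|u|^2$. Since $g$ is centered and $F(Z)\in\mathcal C$,

$$\mathbb E|g|=2\,\mathbb E\max(g,0)\le2\big(h_{\mathcal C-\bar c}(u)+10^{-4}|u|\big).$$

Lemma 2.1 and the inequality $15\sqrt{ab}\le675a+b/12$ give

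$$8|Hu|\le675\big(h_{\mathcal C-\bar c}(u)+10^{-4}|u|\big)+|u|/12.$$

Combining this with (C.2),

$$|Su|\le675\,h_{\mathcal C-\bar c}(u)+\tfrac12|u|\le675\,h_{\mathcal C-\bar c}(u)+\tfrac s2\,h_{\mathcal C-x}(u).$$

Since $h_{\mathcal C-x^+}=\frac14h_{\mathcal C-\bar c}+\frac34h_{\mathcal C-x}$, we conclude that $s^+\le\max(2700,\,2s/3)$.

*Mean width.* Set $\rho=1/(96\sqrt{\log(2p)})$. By (C.2), Fact 3, and Proposition 2.2 applied to $\Xi$,

$$w^+=\mathbb Eh_{\mathcal C}(S^{-1}Z)\le8\,\mathbb Eh_{\mathcal C}\big((I-H)Z\big)+\frac w3\le\frac{16p}\rho+\frac w2.$$

*Mean gauge.* Suppose that $s\le2700$, and let $\varphi=\|\cdot\|_{\mathcal C-x^+}$. The set $\mathcal C-x^+$ contains both $\frac34(\mathcal C-x)$ and $\frac14(\mathcal C-\bar c)$. Hence $\mathbb E\varphi(Z)\le4\ell/3$, and for every $z$,

$$\varphi\big(F(z)-\mathbb EF\big)\le4+\tfrac43s\,|\bar c-\mathbb EF|\le5.$$

By (C.2), Fact 3, and Proposition 2.2 applied to $F$,

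$$\ell^+=\mathbb E\varphi(SZ)\le\frac{40}\rho+\frac12\mathbb E\varphi(Z)\le\frac{40}\rho+\frac{2\ell}3.$$

Apply Lemma C.2 at each stage with failure probability $\delta/J'$. With probability at least $1-\delta$, these recursions hold throughout, so $D\le1024p$ and $w\le Cp\sqrt{\log(2p)}$ at every stage. After $\lceil\log_{3/2}(R/r)\rceil$ stages we have $s\le2700$, and hence $\ell\le2700\sqrt p$. After $\lceil\log_{3/2}p\rceil$ further stages, $\ell\le C\sqrt{\log(2p)}$. Rescaling by $2700$ proves the three bounds.

If $\mathcal K=-\mathcal K$, then $c_i=0$ for every $i$. All queries of a stage can then be issued simultaneously. $\square$

### C.3 Proofs of Proposition 3.1 and Corollary 3.1

*Proof of Proposition 3.1.* For a subspace $E$ of dimension $\lfloor p/2\rfloor$, let

$$\mathcal K_E=\big(E\cap\mathcal B_2(R/2)\big)+\mathcal B_2(r).$$

If one pair is an $\alpha$-rounding of both $\mathcal K_E$ and $\mathcal K_{E'}$, comparing difference bodies gives $\mathcal K_E\subset\alpha\mathcal K_{E'}$. The orthogonal projectors onto $E$ and $E'$ then differ by at most $2\alpha r/R$ in operator norm.

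By Szarek (1982), there are at least $(cR/(\alpha r))^{\lfloor p^2/4\rfloor}$ subspaces whose projectors are pairwise farther apart than this. Choose $E$ uniformly among them. For each fixed random seed, the algorithm has fewer than $2^{b+1}$ possible outputs, and each output is correct for at most one $E$. A success probability of at least $1/2$ forces the stated bound. $\square$

*Proof of Corollary 3.1.* Work in the coordinates $Q^{1/2}\theta$, keeping the names $f,\mathcal K,o$. The iteration becomes ordinary Langevin Monte Carlo for the potential

$$U^\lambda=f+\frac{\operatorname{dist}(\cdot,\mathcal K)^2}{2\lambda^2}.$$

Let $\nu^\lambda\propto e^{-U^\lambda}$, and let $\mathcal Z_\lambda$ and $\mathcal Z$ be the normalizing constants of $\nu^\lambda$ and $\nu$. In these coordinates $f$ is nonnegative and 1-smooth, so $|\nabla f|^2\le2f$. Since $Q^{-1}\preceq AA^\top$, Fact 3 gives $\mathbb E\|Z\|_{\mathcal K-o}\le\ell:=C\sqrt{\log(2p)}$. We take $\ell\ge1$ and $\lambda=\varepsilon^2/(3\ell\chi)$.

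*Approximation error.* Put $\sigma=\sqrt2\lambda\le1/2$, $s=2\sigma\ell$ and $\mathcal K_s=o+(1+s)(\mathcal K-o)$. By Markov's inequality, $\mathbb P(Z\in2\ell(\mathcal K-o))\ge1/2$. The Cauchy–Schwarz inequality then gives, for every $v$,

$$\mathbb P\big(v+Z\in2\ell(\mathcal K-o)\big)\ge\tfrac14e^{-|v|^2}.$$

Taking $v=(x-\mathrm P_{\mathcal K}(x))/\sigma$ yields

$$e^{-\operatorname{dist}(x,\mathcal K)^2/(2\lambda^2)}\le4\,\mathbb P(x+\sigma Z\in\mathcal K_s).$$

By Fubini's theorem, convexity of $f$, and $|\nabla f|^2\le2f$,

$$\mathcal Z_\lambda\le4\int_{\mathcal K_s}\mathbb Ee^{-f(y-\sigma Z)}\,\mathrm dy\le4\int_{\mathcal K_s}e^{-(1-\sigma^2)f(y)}\,\mathrm dy\le4(1+s)^pe^{sf(o)}\mathcal Z.$$

In the last step we substituted $y=o+(1+s)(x-o)$, and used $f(y)\ge(1+s)f(x)-sf(o)$ and $(1-\sigma^2)(1+s)\ge1$. Since $\varepsilon^2p\ge1$,

$$\mathrm{KL}(\nu\,\|\,\nu^\lambda)=\log(\mathcal Z_\lambda/\mathcal Z)\le\log4+s\chi p\le3\varepsilon^2p.$$

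*Sampling error.* For a convex $L$-smooth potential, $h\le1/L$ and $\vartheta_0=0$, Durmus et al. (2019) prove

$$\mathrm{KL}(\bar\nu_N\,\|\,\nu^\lambda)\le\frac{\int|x|^2\,\mathrm d\nu^\lambda}{2Nh}+Lhp.$$

Here $L\le2/\lambda^2$, so $Lhp\le\varepsilon^2p$. Integration by parts gives $\int\langle x,\nabla U^\lambda\rangle\,\mathrm d\nu^\lambda=p$. Since $0\in\mathcal K$ minimizes $f$, it follows that

$$\int\operatorname{dist}(x,\mathcal K)^2\,\mathrm d\nu^\lambda\le\lambda^2p,\qquad\int|\theta|^2\,\mathrm d\nu^\lambda\le p/m,$$

where $\theta=Q^{-1/2}x$ is the original variable. We also have $|x|^2=|A^{-1}\theta|^2+M|\theta|^2$, and Theorem 3.2 gives $|A^{-1}\theta|\le Cp+\operatorname{dist}(x,\mathcal K)$. Thus $\int|x|^2\,\mathrm d\nu^\lambda\le Cp(p+\kappa)$, and the choice of $N$ gives $\mathrm{KL}(\bar\nu_N\|\nu^\lambda)\le2\varepsilon^2p$.

In the original coordinates, $\nu^\lambda$ is $m$-strongly log-concave. Talagrand's inequality $\mathsf W_2^2(\cdot,\nu^\lambda)\le\frac2m\mathrm{KL}(\cdot\|\nu^\lambda)$ and the triangle inequality give

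$$\mathsf W_2(\bar\nu_N,\nu)\le(2+\sqrt6)\,\varepsilon\sqrt{p/m}\le5\varepsilon\sqrt{p/m}.\qquad\square$$
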